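\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\PIC}{\mathcal{PIC}}
\newcommand{\FB}{\PIC^{\mathrm{FB}}}
\newcommand{\SR}{\PIC^{\mathrm{SR}}}
\newcommand{\EXP}[1]{\big\langle #1\big\rangle}

\begin{document}

\title{A half-height rule for optimally fuzzy memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor with $N$ memory nodes can spend them on the last $N$ values of a signal, or on averages over $N$ stretches of its past. Shankar and Howard showed that for a long range correlated signal the stretches should widen geometrically. Their measure of predictive information then grows like $N$ instead of $\ln N$, for small values of the memory parameter. We derive this from one observation: a stretch should end where the autoregressive coefficient has dropped to half its starting value. The proof solves no extremal equation and uses no Gamma function asymptotics. It also applies to the exact coefficients at integer lags, which the original derivation approximates. The remaining properties of the fuzzy memory, namely real-time evolution, scale invariance and even redundancy, follow briefly from viewing each node as an average over a random delay.
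\end{abstract}

\section{Introduction}

When the correlations of a signal decay as a power law, every octave of its past helps to predict its future. A shift register is an expensive way to hold that past, since each extra octave doubles its length. Averaging neighboring values into one node is cheaper, but it erases their timing. How much of the past should be merged into each node?

Shankar and Howard \cite{SH13} answered this question with a score that they call predictive information content, or $\PIC$. They found that (i) the best bin has a width proportional to its distance from the present, and (ii) a buffer of such bins collects $\PIC$ at a constant rate per node when the memory parameter is small. They also showed that (iii) a smooth version of this buffer can be run in real time. Their argument for (i) and (ii) approximates the coefficients with the reflection and Stirling formulas, replaces sums by integrals, evaluates the score as a function of the bin width, and solves for a stationary point. We know of no other derivation of this result. Here we show that the optimum can be read from the signs of the terms in the score, before anything is summed.

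Section~2 states and proves the main result, (i) and (ii). Section~3 treats (iii), and the appendix shows that geometric spacing is the only way to equalize redundancy between nodes. Section~4 relates the argument to earlier work and sets out its limits. We take definitions from \cite{SH13}, but none of its results.

\section{The tradeoff between accuracy and capacity}

Let $v_n$ be the value of a series $n$ steps ago. In the ARFIMA$(0,d,0)$ model \cite{GJ80,Hos81}, with $0<d<1/2$ and white noise $\eta$,
\[
v_0=\eta_0+\sum_{n\ge1}a(n)v_n,\qquad a(n)=(-1)^{n+1}\binom dn .
\]
The coefficients are positive and decreasing, because
\begin{equation}
a(1)=d,\qquad (n+1)\,a(n+1)=(n-d)\,a(n).
\label{rec}
\end{equation}
A \emph{bin} $B$ is a set of consecutive lags whose average is stored in one node. If its first lag is $n$, its score is defined in \cite{SH13} as the weight it covers minus a penalty for averaging:
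\begin{equation}
\PIC(B)=\sum_{m\in B}\Big[a(m)-|a(n)-a(m)|\Big].
\label{def}
\end{equation}
A \emph{buffer} consists of $N$ disjoint bins, and its score is the sum of theirs. The \emph{shift register} has the bins $\{1\},\dots,\{N\}$. The \emph{fuzzy buffer} starts at lag 1, takes the best bin starting there, and repeats from the first lag not yet covered. We write their scores as $\SR$ and $\FB$.

We call this the \emph{exact model}. The formulas of \cite{SH13} are computed in the \emph{power-law model}, where bins are subintervals of $[1,\infty)$, the sum in eq.~\ref{def} is an integral, and $a(x)=\kappa x^{-1-d}$ with $\kappa=\Gamma(1+d)\sin(\pi d)/\pi$. All we need to know about $\kappa>0$ is that $\kappa/d\to1$ as $d\to0$. We prove the result in both models. Put
\[
\rho=2^{1/(1+d)},\qquad G=\frac{2+d-(1+d)\rho}{d},\qquad \gamma=\ln4-1,\qquad H_N=\sum_{i=1}^N\frac1i .
\]

\medskip
\noindent\textbf{Theorem.} \emph{The constant $G$ increases to $\gamma$ as $d$ decreases to $0$, and the following hold.}

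\smallskip
\noindent(a) \emph{In the power-law model, the best bin starting at $n$ is $[n,\rho n)$, and its score is $G\,n\,a(n)$. The bins of the fuzzy buffer start at $1,\rho,\dots,\rho^{N-1}$, and}
\begin{equation}
\FB=\kappa G\,\frac{1-\rho^{-dN}}{1-\rho^{-d}}\;\sim\;\gamma\,dN\qquad(d\to0).
\label{fb}
\end{equation}
\emph{No buffer scores more than $\kappa GN$, which is also asymptotic to $\gamma\,dN$.}

\smallskip
\noindent(b) \emph{In the exact model, a best bin starting at $n$ is $B_n=\{n,\dots,n'-1\}$, where $n'$ is the first lag with $a(n')\le a(n)/2$. It satisfies}
\begin{equation}
|n'-\rho n|<1,\qquad G\,(n-d)\,a(n)\le\PIC(B_n)\le(Gn+1)\,a(n).
\label{bin}
\end{equation}

\noindent(c) \emph{In the exact model, $\FB\ge G\,dN(1-dN)$, no buffer scores more than $d(\gamma N+4)$, and}
\begin{equation}
\SR=1-\prod_{i=1}^N\Big(1-\frac di\Big)\;\sim\;d\,H_N=d\,\big(\ln N+O(1)\big)\qquad(d\to0).
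\label{sr}
\end{equation}

\medskip
Part (a) and eq.~\ref{sr} contain the result of \cite{SH13}. The rest removes its approximations and bounds all competing buffers.

\subsection{Finding the best bin}

Since $a$ is decreasing, eq.~\ref{def} reads
\begin{equation}
\PIC(B)=\sum_{m\in B}\big[\,2a(m)-a(n)\,\big].
\label{half}
\end{equation}
The terms are positive while $a(m)>a(n)/2$, and never afterwards. A sum is largest when it keeps exactly its positive terms. So in either model, \emph{the best bin ends where $a$ has fallen to half its height.}

For the power law, this happens at $\rho n$. With $m=nx$, the score of the bin is $n\,a(n)$ times the area under
\[
\varphi(x)=\max\big(2x^{-1-d}-1,\;0\big),\qquad x\ge1 .
\]
Since $2\rho^{-d}=\rho$, this area is $(2-\rho)/d-(\rho-1)=G$. As $d$ decreases to $0$, $\varphi$ increases to $\max(2/x-1,0)$, so $G$ increases to $\int_1^2(2/x-1)\,dx=\gamma$.

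The bin starting at $\rho^{j}$ thus scores $\kappa G\rho^{-dj}\sim\gamma d$, and summing over $0\le j<N$ gives eq.~\ref{fb}. Any bin at all scores at most $G\,n\,a(n)\le\kappa G$. This proves (a).

\subsection{Removing the approximation}

The exact coefficients lie between two power laws. By eq.~\ref{rec} and Bernoulli's inequality $1+pz\le(1+z)^p$, valid for $p\ge1$ and $z>-1$,
\[
\frac{a(m+1)}{a(m)}=1-\frac{1+d}{m+1}\le\Big(\frac m{m+1}\Big)^{1+d},\qquad
\frac{a(m)}{a(m+1)}=1+\frac{1+d}{m-d}\le\Big(\frac{m+1-d}{m-d}\Big)^{1+d}.
\]
Multiplying these along consecutive lags gives
\begin{equation}
\Big(\frac{n-d}{m-d}\Big)^{1+d}\le\frac{a(m)}{a(n)}\le\Big(\frac nm\Big)^{1+d}\qquad(m\ge n).
\label{sand}
\end{equation}
The half-height point therefore obeys $\rho(n-d)+d\le n'\le\lceil\rho n\rceil$, and so $|n'-\rho n|<1$.

By eqs.~\ref{half} and \ref{sand}, $\PIC(B_n)/a(n)$ lies between $S(n-d)$ and $S(n)$, where $S(h)=\sum_{i\ge0}\varphi(1+i/h)$. The function $\varphi$ decreases from $\varphi(1)=1$ and has area $G$, so $Gh\le S(h)\le Gh+1$. This proves (b).

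\subsection{Comparing buffers}

Iterating eq.~\ref{rec} gives
\begin{equation}
(n-d)\,a(n)=(n+1)\,a(n+1)=d\prod_{i=1}^n\Big(1-\frac di\Big),\qquad\text{and hence}\qquad n\,a(n)\le d .
\label{prod}
\end{equation}
Eq.~\ref{rec} also says $d\,a(n)=n\,a(n)-(n+1)a(n+1)$. So $\SR=\sum_{n\le N}a(n)$ telescopes to eq.~\ref{sr}.

In the fuzzy buffer $n'\le2n$, so each bin starts at some $n\le2^{N-1}$. The product in eq.~\ref{prod} is then at least $1-dH_n\ge1-dN$. By eq.~\ref{bin}, each of the $N$ bins scores at least $Gd(1-dN)$.

Now take any buffer, and a bin in it starting at $n$. If the bin has at most $\gamma n$ lags, it scores at most $\gamma n\,a(n)\le\gamma d$. Otherwise it scores at most $\gamma d+d/n$, by eq.~\ref{bin}, and the next bin starts beyond $(1+\gamma)n$. The extra terms $d/n$ therefore total at most $d\sum_{j\ge0}(1+\gamma)^{-j}=d(1+1/\gamma)<4d$. This proves (c) and completes the proof. \hfill$\square$

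\medskip
For small $d$, then, the fuzzy buffer gains about $0.386\,d$ with each node, while the $N$th node of a shift register gains only about $d/N$. When $N\to\infty$ and $dN\to0$, part (c) shows that the ratio of $\FB$ to the best possible score tends to 1.

\section{Building a memory that runs in real time}

A bin average cannot be updated without knowing which value is leaving the bin. Shankar and Howard \cite{SH12,SH13} therefore replace the bins by smooth windows. For a bounded continuous input $f$, a leaky integrator obeying $\partial_\tau t=-st+f$ holds $t(\tau,s)=\int_0^\infty e^{-su}f(\tau-u)\,du$. For an integer $k\ge1$, the node for lag $\theta>0$ is defined by Post's formula \cite{Post},
\[
T(\tau,\theta)=\frac{(-1)^k}{k!}\,s^{k+1}\,\partial_s^k\,t(\tau,s)\qquad\text{at } s=k/\theta .
\]
We show that this node averages the past over a window of fixed shape and of width proportional to $\theta$. We then show that $N$ nodes can be maintained with a number of state variables linear in $N$.

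\subsection{A node as a random delay}

Let $E_0,E_1,\dots$ be independent exponential variables of mean 1, and let $\langle\cdot\rangle$ denote the average over them. Differentiating under the integral shows that $T$ weights $f(\tau-u)$ by
\begin{equation}
w_\theta(u)=\frac{s^{k+1}u^ke^{-su}}{k!},\qquad s=k/\theta .
\label{win}
\end{equation}
This is the density of $(E_0+\dots+E_k)/s$. Hence
\begin{equation}
T(\tau,\theta)=\EXP{f(\tau-\theta Z)},\qquad Z=\frac{E_0+\dots+E_k}{k}.
\label{delay}
\end{equation}
The variable $Z$ does not depend on $\theta$, and this is scale invariance. Each window is positive, has unit area, peaks at $u=\theta$, and has standard deviation $\theta\sqrt{k+1}/k$. As $k\to\infty$, $Z\to1$ in probability, so $T(\tau,\theta)\to f(\tau-\theta)$.

An impulse at lag $u$ produces the pattern $\theta\mapsto w_\theta(u)$ across the nodes. By eq.~\ref{win}, this is the density of $u/Y$, where $Y=(E_1+\dots+E_k)/k$. For $k>2$ we have $\langle Y^{-1}\rangle=k/(k-1)$ and $\langle Y^{-2}\rangle=k^2/[(k-1)(k-2)]$. The pattern therefore has standard deviation $uk/[(k-1)\sqrt{k-2}]$, which is the smear found in \cite{SH13}.

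\subsection{Finitely many integrators}

An integrator of unit gain, $\dot x=s(f-x)$, outputs $\EXP{f(\tau-E_0/s)}$. Connecting integrators in series adds independent delays. So a chain of $k+1$ integrators of rate $k/\theta$ outputs eq.~\ref{delay} exactly. Choose
\begin{equation}
\theta_j=\theta_1q^{\,j-1},\qquad q>1,
\label{grid}
\end{equation}
for instance with $q=\rho$. Then $(k+1)N$ state variables, driven only by the current input, maintain $N$ nodes reaching back to $\theta_1q^{N-1}$.

The implementation in \cite{SH13} uses $N+2k$ uncoupled integrators and a numerical $k$th derivative. That architecture can also be treated exactly, with $N+k$ integrators. Let $x_j$ be the unit-gain integrator of rate $k/\theta_j$ driven by $f$. Partial fractions give
\[
\prod_{i=0}^k\frac1{1+q^ip}=\sum_{i=0}^k\frac{b_i}{1+q^ip},\qquad
b_i=\prod_{\substack{0\le l\le k\\ l\ne i}}\frac1{1-q^{\,l-i}} .
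\]
Replace $p$ by $\theta_jp/k$. The fraction multiplying $b_i$ becomes the Laplace transform of the window of $x_{j+i}$, and the left side becomes that of a sum of independent delays. By uniqueness of Laplace transforms,
\[
\sum_{i=0}^kb_i\,x_{j+i}(\tau)=\EXP{f(\tau-\theta_jZ_q)},\qquad Z_q=\frac{E_0+qE_1+\dots+q^kE_k}{k}.
\]
For every $q>1$ these windows are positive, normalized and exact rescalings of one another. As $q\to1$, $Z_q\to Z$ and eq.~\ref{delay} is recovered. No estimate of discretization error is needed.

\section{Discussion}

\subsection{Related work}

The score, the optimal ratio, the formulas in part (a) and the memory $T$ are due to Shankar and Howard \cite{SH12,SH13}. Our contribution is the half-height proof and the bounds for the exact model. Keeping the positive terms of a sum is an old device, familiar from the Neyman--Pearson lemma. The coefficients $a(n)$ form the Sibuya distribution \cite{Sib79}, for which eq.~\ref{sr} is the known distribution function. Eq.~\ref{sand} is of the same type as the classical inequalities of Wendel and Gautschi for ratios of Gamma functions.

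We claim no novelty for the tools of section~3. The probabilistic reading of Post's formula is in Feller \cite{Fel71}, and Gaver \cite{Gav66} gave a finite-difference counterpart. Chains of equal integrators are the gamma memory of de Vries and Principe \cite{dVP92}. Lindeberg \cite{Lin23} develops chains with geometric time constants and compares them with parallel banks. The partial fraction identity is the standard formula for a sum of exponential variables. Shankar \cite{Sha14} already observed that discretizing on a geometric grid preserves scale invariance.

Other work studies the allocation of memory under different criteria. Howard and Shankar \cite{HS18} obtain constant-ratio spacing by equalizing redundancy in an unknown environment. Cao \cite{Cao26} considers the approximation of power laws by exponentials, and uses the $k=0$ white-noise case of the overlap formula in our appendix. Song \cite{Song26} studies the mean squared forecast error of finite linear memories. These results do not concern the score in eq.~\ref{def}.

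\subsection{Limits of the result}

As in \cite{SH13}, the ratio $\rho$ is optimal for a single bin at every $d$, while the comparison of whole buffers is a statement about small $d$. This restriction cannot be dropped, as the same sign argument shows. In the power-law model, rescale the score so that $\kappa=d$. Then $\int_1^ra=1-r^{-d}$, and dilating bins by $r$ multiplies their scores by $r^{-d}$. Let $W_N\in[0,1]$ be the best score of $N$ adjacent bins starting at 1, with $W_0=0$. Separating the first bin $[1,r)$ from the others gives
\[
W_N=W_{N-1}+\max_{r\ge1}\int_1^r\big[(2-W_{N-1})\,a(x)-a(1)\big]\,dx .
\]
The integrand changes sign at $r=(2-W_{N-1})^{1/(1+d)}$. This is less than $\rho$ once $N\ge2$, and it tends to the same limit 2 as $d\to0$. At fixed $d$, the best tiling thus makes its early bins narrower than the fuzzy buffer does.

The score $\PIC$ is a proxy for predictive value, and the theorem makes no claim about Shannon information or mean squared error. The smooth windows of section~3 share the scaling of the optimal bins, but neither \cite{SH13} nor this paper assigns them a score. The noise estimates, tuning rules and forecasting experiments of \cite{SH13} are separate from the theorem, and we have not revisited them.

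\section{Conclusion}

A lag is worth adding to a bin as long as its coefficient exceeds half of the first one. A power law halves over a fixed ratio of lags, so the bins grow geometrically. When $d$ is small each bin earns nearly the same score, and the total is proportional to the number of nodes.

\section*{Appendix: Redundancy between nodes}

Following \cite{SH13}, we measure redundancy by the correlation coefficient of $T(\tau,\theta)$ and $T(\tau,\theta')$. The input is now a generalized random process with covariance $K(u)=|u|^{-\alpha}$, $0<\alpha<1$, or white noise with $K=\delta$, for which we set $\alpha=1$. The covariance of the two nodes is
\[
\int_0^\infty\!\!\int_0^\infty w_\theta(u)\,w_{\theta'}(v)\,K(u-v)\,du\,dv .
\]
We show that their correlation is a positive, strictly decreasing function of $|\ln(\theta/\theta')|$. It follows that increasing lags $\theta_1<\theta_2<\cdots$ have equal redundancy between all neighbors if and only if they obey eq.~\ref{grid}. For Gaussian input the same holds for mutual information, which increases strictly with a positive correlation.

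Dilating both lags by $\lambda$ multiplies the covariance by $\lambda^{-\alpha}$. The correlation is therefore $C(x)/C(0)$, where $x=\frac12\ln(\theta/\theta')$ and $C(x)$ is the covariance for the lags $e^x$ and $e^{-x}$. For these lags, the substitution $u=re^y$, $v=re^{-y}$ turns eq.~\ref{win} into
\[
w_{e^x}(u)\,w_{e^{-x}}(v)\;\propto\;r^{2k}\,e^{-2kr\cosh(x-y)},
\]
where the omitted constant is positive and depends only on $k$.

\subsection*{White noise}

Here $u=v=r$ and $y=0$. Integrating over $r$ gives $C(x)\propto(\cosh x)^{-2k-1}$, which decreases strictly in $|x|$.

\subsection*{Power-law correlations}

Here $|u-v|=2r|\sinh y|$ and $du\,dv=2r\,dr\,dy$. Integrating over $r$ gives
\[
C(x)\propto\int_{-\infty}^\infty g(y)\,h(x-y)\,dy,\qquad g(y)=|\sinh y|^{-\alpha},\qquad h(z)=(\cosh z)^{\alpha-2k-2}.
\]
Both functions are positive, even and strictly decreasing on $(0,\infty)$. We finish with a strict form of Wintner's theorem on symmetric unimodal convolutions \cite{Win38}. Since $g$ is integrable and $h'$ is bounded and odd,
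\[
C'(x)\propto\int_0^\infty h'(z)\,\big[g(x-z)-g(x+z)\big]\,dz .
\]
For $x,z>0$ we have $h'(z)<0$ and $|x-z|<x+z$, so the integrand is negative. Thus $C$ is even and strictly decreasing for $x>0$, as claimed. \hfill$\square$

\end{document}
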